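# The Price of Streaming in Crowdsourced Data Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error rate at which a streaming algorithm can classify binary tasks from the labels of a drifting crowd. There are $n$ labellers, each task receives about $\ell\gg\log n$ noisy labels, and the competences follow independent Markov chains, in the scaling where neither classification nor tracking is trivial. We show that a filter of agreement scores, which uses $O(n\log n)$ bits, attains the exact asymptotic error of the best algorithm with $o(n\ell)$ bits. This holds over every horizon proportional to $n$. It also holds at all later times when a scalar fixed-point equation has a unique solution. For a crowd that switches between two competence levels and whose majority is barely informative, we find the critical drift speed above which classification fails. This speed is exactly twice as large with unlimited memory as with $o(n\ell)$ bits. Between the two speeds, no number of tasks makes up for the lack of memory.

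**Keywords:** Crowdsourcing; streaming algorithms; memory lower bounds; filtering; phase transitions.

## 1 Introduction

A crowdsourcing platform never sees the true answers to its tasks, so it judges each labeller by comparing her labels with those of the others. This judgement improves with hindsight. Once the platform knows better whom to trust, it can return to old tasks, revise their answers and assess the labellers again. A streaming algorithm gives up this possibility.

Bonald and Combes [2] proposed a streaming algorithm that keeps one agreement rate per labeller. They showed that it has finite regret for a fixed crowd and that it can follow a crowd that changes over time. Their work leaves a basic question open: what is lost by discarding the labels? An algorithm could keep far more than one number per labeller without keeping everything, and it is not clear that any simple summary is the best one. The question matters most under drift, because learning then never ends and any loss is paid on every task.

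In this paper, we answer the question for large crowds of weakly informative labellers. We obtain three results.

First, we compute the optimal error of algorithms whose memory is a vanishing fraction of the number of labels in $n$ tasks. When all labellers answer all tasks, this class contains every algorithm with $o(n^2)$ bits, whatever its running time. The optimum is attained with $O(n)$ words, by filtering the agreement of each labeller with the weighted vote of the others.

Second, we prove a lower bound that is uniform in time. It is given by the largest solution of a scalar fixed-point equation, and it is matched at all large times when the solution is unique.

Third, we show that streaming has a permanent cost. Some crowds can be tracked by storing the last $O(n)$ tasks, while every algorithm in the above class stays close to coin flipping forever. For two-level crowds we locate both thresholds exactly.

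The lower bound rests on an information inequality (Lemma 7). It states that a short summary of a batch of tasks carries, to first order, no more information on the competences than the agreement scores do.

Section 2 reviews earlier work, and Section 3 presents the model and the algorithm. Section 4 gives the optimality results and Section 5 the comparison with unlimited memory. Section 6 concludes. The theorems are proved in the appendices.

## 2 Related Work

The labelling model goes back to Dawid and Skene [8]. Karger, Oh and Shah [14] analysed message passing for it. Schmidt and Zdeborová [22] studied the scaling used here, with a constant answer probability, and described the optimal error through low-rank matrix estimation. These works consider a fixed crowd and store all labels.

Besides [2], streaming algorithms include the triangular estimator of Bonald and Combes [3], which is minimax optimal up to constant and logarithmic factors and uses $n^2$ counters, and the Bayesian method of Manino et al. [15]. These works give no lower bound in terms of memory.

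Our algorithm is a form of assumed density filtering, an idea developed by Opper [18] and, for dynamic models, by Boyen and Koller [4]. The closest analysis is that of Manoel et al. [16]. For a fixed parameter, they derive the exact performance of mini-batch message passing and the optimum among procedures that retain only marginal distributions. We put no restriction on the form of what is retained. Celentano, Montanari and Wu [5] obtain exact lower bounds for another restricted class, that of first-order methods.

Lower bounds for arbitrary algorithms with bounded memory are known for parities [21], correlations [7], tensor models [9], planted structures [11] and non-Gaussian component analysis [19]. They give the order of a trade-off between memory and sample size for a fixed parameter. Our bound gives the exact error, and it does not weaken as the number of tasks grows.

We borrow the pinning argument of Montanari [17] and Raghavendra and Tan [20], and the information-percolation bound of Abbe and Boix-Adserà [1]. Our threshold for unlimited memory is analogous to the one predicted for dynamic networks in [12]. The factor two between our thresholds reflects the ratio between smoothing and filtering at low signal-to-noise ratio, found by Guo, Shamai and Verdú [13].

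## 3 Model and Algorithm

### 3.1 Model

The true answers $G(0),G(1),\ldots$ are independent and uniform on $\{-1,+1\}$. Each of $n$ labellers answers each task with probability $\alpha$. The answer of labeller $i$ to task $t$ is wrong with probability $p_i(t)$. Given these probabilities, all participations and errors are independent. We write $X_i(t)\in\{-1,0,1\}$ for the label, with $0$ for no answer.

Let $\ell=\alpha n$. We define the *competence* $\theta_i(t)$ by
$$
p_i(t)=\frac12\Big(1-\frac{\theta_i(t)}{\sqrt\ell}\Big).
$$
The sequences $\theta_i(\cdot)$ are independent Markov chains on a finite set $\Theta\subset[-c,c]$, where $c\ge1$. They are independent of the true answers. Their transition matrix is $e^{Q/n}$ for some generator $Q$, and their initial law $\pi$ satisfies $\pi Q=0$. The triple $(\Theta,Q,\pi)$ is fixed and known. Let $m$ be the mean of $\pi$ and $\mu$ its second moment.

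**Assumption 1.** We have $m>0$, and $\ell/\log n\to\infty$ as $n\to\infty$.

The scale $1/\sqrt\ell$ keeps the error rate away from $0$ and $\frac12$. It takes order $\ell$ labels to assess such a labeller, and she provides them in order $n$ tasks. Hence $1/n$ is the speed at which drift competes with learning.

An *algorithm with $s$ bits* has a state $M(t)\in\{0,1\}^s$, with $M(0)$ fixed. Its output $\hat G(t)$ and its next state are arbitrary functions of $(t,M(t),X(t))$. Randomization cannot lower the smallest error probability at a given task, so we omit it. We call this setting a *cold start*. In a *warm start*, the functions may also depend on $\theta(0)$. We write $e(t)=\mathbb P(\hat G(t)\ne G(t))$.

### 3.2 Weighted majority vote

For an estimate $v\in[-c,c]^n$ of the competences, let
$$
S(t)=\sum_{j=1}^nX_j(t)\,\operatorname{artanh}\big(v_j/\sqrt\ell\big),\qquad y(t)=\tanh S(t). \tag{1}
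$$
The sign of $S(t)$ is the usual weighted majority vote. The *soft label* $y(t)$ would be the posterior mean of $G(t)$ if the competences were $v$. Let $y_i(t)$ be the soft label computed without labeller $i$.

Let $Z$ be a standard Gaussian variable with distribution function $\Phi$, and set
$$
\mathcal E(q)=\Phi(-\sqrt q),\qquad g(q)=\mathbb E\tanh(q+\sqrt qZ)=\mathbb E\tanh^2(q+\sqrt qZ).
$$
The last equality holds because $\tanh(qG+\sqrt qZ)$ is the posterior mean of a uniform sign $G$ given $qG+\sqrt qZ$. By the central limit theorem, the error of the plain majority vote tends to $\mathcal E(m^2)$. That of an oracle knowing $\theta(t)$ tends to $\mathcal E(\mu)$.

**Fact 1.** Let $V$ and $\xi$ be bounded. Suppose that one of the observations is $\Lambda\xi+\sqrt\Lambda Z$, with $Z$ independent of all other variables. Then
$$
\frac{\partial}{\partial\Lambda}\,\mathbb E\big[\mathbb E[V\mid\text{obs}]^2\big]=\mathbb E\big[\operatorname{Cov}(V,\xi\mid\text{obs})^2\big].
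$$

**Proof.** This observation is a sufficient statistic for a Brownian motion with drift $\xi$ observed up to time $\Lambda$. By the filtering equation, the posterior mean of $V$ is a martingale in $\Lambda$ with diffusion coefficient $\operatorname{Cov}(V,\xi\mid\text{obs})$. $\square$

In particular $g'(q)=\mathbb E\cosh^{-4}(q+\sqrt qZ)$. Since $|q+\sqrt qZ|$ is stochastically increasing in $q$, the function $g$ is increasing and concave, with $g(0)=0$ and $g'(0)=1$.

### 3.3 Agreement filter

Fix $\delta\in(0,1)$ and split time into epochs of $B=\delta n$ tasks. We treat $B$ as an integer, since rounding it affects no limit below. The *agreement filter* (AF) keeps a distribution $\beta_i$ on $\Theta$ for each labeller. Initially $\beta_i$ is $\pi$ for a cold start and the point mass at $\theta_i(0)$ for a warm start. Each epoch has three steps.

1. Set $w_i=\sum_xx\beta_i(x)$ and $A_i=0$ for all $i$. Set $v=w$.
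2. For each task, output the sign of $S(t)$, and add $X_i(t)y_i(t)/\sqrt\ell$ to the *agreement score* $A_i$ of each labeller.
3. At the end of the epoch, let $\Lambda=\delta\,g(\|v\|^2/n)$ and update
$$
\beta_i^+(x)\propto\beta_i(x)\,e^{xA_i-x^2\Lambda/2},\qquad \beta_i\leftarrow\beta_i^+e^{\delta Q}. \tag{2}
$$

### 3.4 Fixed-point equation

The performance of AF is described by a filtering problem for a single labeller. Let $\xi(u)$ be a stationary Markov process with generator $Q$ and marginal law $\pi$, and let $W$ be an independent Brownian motion. For a continuous function $\gamma$ with values in $[0,1]$, let
$$
dY(u)=\sqrt{\gamma(u)}\,\xi(u)\,du+dW(u),\qquad \Omega_u(\gamma)=\mathbb E\big[\mathbb E[\xi(u)\mid Y_{[0,u]}]^2\big].
$$
For a warm start, we also condition on $\xi(0)$. In both cases $m^2\le\Omega_u\le\mu$.

Let $\Omega^\delta_b(\Lambda_0,\ldots,\Lambda_{b-1})$ be the same quantity for $\xi(b\delta)$ when $Y$ is replaced by the observations
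$$
\Lambda_k\xi(k\delta)+\sqrt{\Lambda_k}\,Z_k,\qquad k<b, \tag{3}
$$
with independent standard Gaussian $Z_k$. Define recursively $q_b^\delta=\Omega_b^\delta\big(\delta g(q_0^\delta),\ldots,\delta g(q^\delta_{b-1})\big)$.

**Proposition 1.** For either start, the equation
$$
q(u)=\Omega_u(g\circ q),\qquad u\ge0, \tag{4}
$$
has a unique continuous solution. For every $\tau$, we have $\max_{b\le\tau/\delta}|q_b^\delta-q(b\delta)|\to0$ as $\delta\to0$.

**Proof.** By Fact 1, the partial derivatives of $\Omega_b^\delta$ lie in $[0,c^4]$. Fix $\gamma$ and take $\Lambda_k=\delta\gamma(k\delta)$. One more observation and one more transition change $\Omega_b^\delta$ by $O(\delta)$.

The observations (3) are equivalent to Gaussian variables with means $\delta\sqrt{\gamma(k\delta)}\,\xi(k\delta)$ and variance $\delta$. Compare them with the increments of $Y$ on the same grid, jointly with $\xi$. The relative entropy is at most
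$$
\frac12\,\mathbb E\int_0^u\Big((\sqrt\gamma\,\xi)(u')-(\sqrt\gamma\,\xi)(\delta\lfloor u'/\delta\rfloor)\Big)^2du',
$$
which tends to $0$. The increments determine the continuous path $Y$ in the limit. Hence $\Omega^\delta_{\lfloor u/\delta\rfloor}\to\Omega_u(\gamma)$. By the $O(\delta)$ bound, the limit is Lipschitz in $u$ and the convergence is uniform on compact sets.

It follows that $\Omega_u$ is non-decreasing in $\gamma$ and that $|\Omega_u(\gamma)-\Omega_u(\gamma')|\le c^4\int_0^u|\gamma-\gamma'|$. Since $g$ is Lipschitz, Picard iteration converges to the unique solution of (4). Gronwall's inequality gives the convergence of $q^\delta$. $\square$

Now let $Q$ be irreducible. For constant $\gamma>0$, write $\Xi_u^-(\gamma)$ and $\Xi_u^+(\gamma)$ for $\Omega_u(\gamma)$ with a cold and a warm start, respectively.

**Proposition 2.** As $u\to\infty$, $\Xi_u^-$ and $\Xi_u^+$ have a common limit $\Xi$, which is continuous and non-decreasing. The equation
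$$
q=\Xi(g(q)) \tag{5}
$$
has a smallest solution $q_-$ and a largest solution $q_+$ in $[m^2,\mu]$. The solution of (4) tends to $q_-$ for a cold start and to $q_+$ for a warm start.

**Proof.** By stationarity and the Markov property, $\Xi_u^-$ is non-decreasing in $u$, $\Xi_u^+$ is non-increasing in $u$, and $\Xi_u^-\le\Xi_u^+$. Duncan's theorem [10] states that the mutual information between $\xi$ and $Y_{[0,u]}$ is $\gamma/2$ times the integrated mean squared filtering error. As in [6], we compare the two filters:
$$
\frac\gamma2\int_0^u(\Xi_{u'}^+-\Xi_{u'}^-)\,du'=I(\xi(0);Y_{[0,u]})\le\log|\Theta|.
$$
So the gap is at most $2\log|\Theta|/(\gamma u)$. This proves the first claim. The map $\Xi\circ g$ sends $[m^2,\mu]$ continuously into itself, which proves the second.

For a cold start, the Picard iteration preserves the bound $q(\cdot)\le q_-$, because $\Xi_u^-\le\Xi$. Let $x=\liminf q(u)$. Keeping only the last $\tau$ units of observation gives $x\ge\Xi^-_\tau(g(x))$ for all $\tau$, hence $x\ge\Xi(g(x))$. So (5) has a solution in $[m^2,x]$, and $x\ge q_-$.

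For a warm start, the iteration preserves $q(\cdot)\ge q_+$. Let $x=\limsup q(u)$. Revealing $\xi(u-\tau)$ gives $x\le\Xi_\tau^+(g(x))$ for all $\tau$. So (5) has a solution in $[x,\mu]$, and $x\le q_+$. $\square$

## 4 Performance guarantees

### 4.1 Accuracy of the classification

Our first result, proved in Appendix A, identifies the optimal learning curve.

**Theorem 1.** Fix $\tau>0$ and either start, and let $q$ solve (4).

(a) For every $\eta>0$ and all small enough $\delta$, the AF algorithm satisfies
$$
\limsup_{n\to\infty}\ \max_{t\le\tau n}\ \big|e(t)-\mathcal E(q(t/n))\big|\le\eta .
$$

(b) Every algorithm with $s=o(n\ell)$ bits satisfies
$$
\liminf_{n\to\infty}\ \min_{t\le\tau n}\ \big(e(t)-\mathcal E(q(t/n))\big)\ge0 .
$$

The theorem includes the case $Q=0$ of a fixed crowd. For a cold start, (4) then reads $q=\Psi(\lambda)$ and $\lambda'=g(\Psi(\lambda))$, where $\lambda(0)=0$ and $\Psi(\lambda)=\mathbb E\big[\mathbb E[\xi\mid\lambda\xi+\sqrt\lambda Z]^2\big]$.

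### 4.2 Complexity

AF needs a constant number of operations per label and $O(n)$ operations per epoch. We round the increments of the scores to multiples of $n^{-2}$. The beliefs are functions of the scores and of the initial beliefs, so for fixed $\tau$ and $\delta$ the memory is $O(n\log n)$ bits. This is $o(n\ell)$ by Assumption 1. Increasing the memory from order $n\log n$ to any $o(n\ell)$ therefore brings no asymptotic gain.

### 4.3 Regret

To run AF indefinitely, we use two copies with cold starts. Each is restarted every $2\tau n$ tasks, with an offset of $\tau n$ between them, and the older copy gives the output. The next result is proved in Appendix B. It puts no upper limit on $t$.

**Theorem 2.** Let $Q$ be irreducible. For every $\eta>0$, there exist $\tau$ and $\delta$ such that the following hold.

(a) Every algorithm with $s=o(n\ell)$ bits satisfies, for either start,
$$
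\liminf_{n\to\infty}\ \inf_{t\ge\tau n}e(t)\ge\mathcal E(q_+)-\eta .
$$

(b) AF with restarts satisfies
$$
\limsup_{n\to\infty}\ \sup_{t\ge\tau n}e(t)\le\mathcal E(q_-)+\eta .
$$

By Theorem 1 and Proposition 2, neither constant can be improved. The first is approached from a warm start, and the second cannot be beaten from a cold start within $O(n)$ tasks.

Let $R(t)$ be the expected number of errors on the first $t$ tasks minus that of the oracle. Summing over the tasks gives the following.

**Corollary 1.** Assume that $Q$ is irreducible and that (5) has a unique solution $q_*$. Let $n\to\infty$ and $t/n\to\infty$, at any rate. Every algorithm with $o(n\ell)$ bits satisfies
$$
\liminf R(t)/t\ge\mathcal E(q_*)-\mathcal E(\mu),
$$
and AF with restarts approaches this value to any prescribed accuracy.

## 5 Switching Environment

### 5.1 Model

Let $\Theta=\{m-a,m+a\}$ with $a>0$, and let $Q$ switch between the two values at rate $\sigma>0$ in each direction. For $m<a$, each labeller alternates between helpful and misleading periods. When $m$ is small, the majority vote is nearly useless, and good classification requires tracking the labellers. The relevant parameter is
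$$
\kappa=\frac{a^4}{4\sigma}.
$$

### 5.2 Performance guarantees

The following result is proved in Appendix C.

**Theorem 3.** Consider the switching crowd with a cold start.

(a) Equation (5) has a unique solution $q_*$, so the optimal long-run error with $o(n\ell)$ bits is $\mathcal E(q_*)$. As $m\to0$, this error tends to $\frac12$ if $\kappa\le1$, and stays bounded away from $\frac12$ if $\kappa>1$. For $\kappa<1$, we have $q_*\le m^2/(1-\kappa)$.

(b) If $\kappa>\frac12$, there exist $\eta,T>0$, depending only on $a$ and $\sigma$, with the following property. For every $m>0$, some algorithm that stores the last $Tn$ tasks satisfies
$$
\limsup_{n\to\infty}\ \sup_{t\ge Tn}e(t)\le\tfrac12-\eta .
$$

(c) If $m<1$ and $2\kappa<(1-m)^2$, then for $n$ large enough every algorithm, whatever its memory, satisfies for all $t$
$$
e(t)\ge\frac12-\frac12\sqrt{\frac{m}{1-2\kappa(1-m)^{-2}}}\,.
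$$

As $m\to0$, the critical speed is thus $\sigma=a^4/4$ with $o(n\ell)$ bits, and $\sigma=a^4/2$ with unlimited memory.

For instance, take $\alpha=1$, a speed between these two values, and $m$ small. Then $O(n^2)$ bits suffice to reach error $\frac12-\eta$ after $O(n)$ tasks. With $o(n^2)$ bits, the long-run error is $\frac12-O(m)$, however many tasks have been seen.

## 6 Conclusion

For a large drifting crowd, agreement scores are an asymptotically optimal summary of the past among all summaries of $o(n\ell)$ bits. The optimal error is given by a filtering problem for a single labeller. Storing the recent labels can nevertheless do much better: for a switching crowd, it doubles the drift speed that can be tolerated.

Our results assume binary labels, a known drift law and $\ell\gg\log n$. Within this model, two questions remain open. When $q_-<q_+$, we do not know whether an algorithm with a cold start can beat $\mathcal E(q_-)$ after many more than $n$ tasks. We also do not know the optimal error when the memory is a fixed multiple of $n\ell$.

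## References

[1] E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*, 2020.

[2] T. Bonald and R. Combes. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107, 2016.

[3] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. *NIPS*, 2017.

[4] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

[5] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[6] J. M. C. Clark, D. Ocone and C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems*, 1999.

[7] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

[8] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

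[9] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, 2024.

[10] T. E. Duncan. On the calculation of mutual information. *SIAM J. Appl. Math.*, 1970.

[11] S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[12] A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.

[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[14] D. Karger, S. Oh and D. Shah. Iterative learning for reliable crowdsourcing systems. *NIPS*, 2011.

[15] E. Manino, L. Tran-Thanh and N. R. Jennings. Streaming Bayesian inference for crowdsourced classification. *NeurIPS*, 2019.

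[16] A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

[17] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[18] M. Opper. A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks*, 1998.

[19] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[20] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[21] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. *FOCS*, 2016.

[22] C. Schmidt and L. Zdeborová. Dense limit of the Dawid-Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms. arXiv:1803.04924.

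[23] W. M. Wonham. Some applications of stochastic differential equations to optimal nonlinear filtering. *SIAM J. Control*, 1965.

## Appendix A. Proof of Theorem 1

We fix $\tau$ and $\delta$, set $K=\lfloor\tau/\delta\rfloor+1$, and let $n\to\infty$. The constants $C$ and those in $O(\cdot)$ depend only on $\Theta,Q,\pi,\tau$, and not on $\delta$. Terms $o(\cdot)$ may depend on $\delta$ and on the sequence $s$, but are uniform over labellers and tasks. Logarithms are natural.

Rounding always means rounding to a multiple of $n^{-2}$. It changes each score by $O(1/n)$. The logarithms of the nonzero beliefs are Lipschitz in each score, so this effect is absorbed in the $o(\cdot)$ terms.

### A.1 Outline

We run the filter alongside a competing algorithm, and let it vote with the posterior mean of the competences given a record of both. There are three steps.

1. **Evolution of the filter.** If the voting weights stay close to the means of the beliefs, the filter follows the recursion $q^\delta$. We also compute how much its log-likelihood grows in one epoch.
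2. **Information in one epoch.** The whole record gains no more information than this, up to small errors.
3. **Comparison.** The posterior given the record therefore stays close to the product of the beliefs, and the competitor cannot beat the vote.

### A.2 Intermediate results

#### Evolution of the filter

Let $\mathcal G_0\subset\mathcal G_1\subset\cdots$ be finite $\sigma$-fields. We assume that $\mathcal G_b$ depends only on the tasks before $bB$ and the competences up to time $bB$. We also assume that it contains the scores of all earlier epochs, and $\theta(0)$ for a warm start. The *driven filter* is AF with the choice $v=w$ replaced by any $\mathcal G_b$-measurable vector $v(b)\in[-c,c]^n$.

Within epoch $b$, we drop the index $b$ and write
$$
\theta=\theta(bB),\qquad\gamma=g(\|v\|^2/n),\qquad\rho_t=|\langle v,\theta(t)-v\rangle|/n .
$$
Let $\bar\rho$ be the average of $\rho_t$ over the epoch. Let $\chi_i$ indicate that labeller $i$ changes competence during the epoch. For $bB\le t\le(b+1)B$,
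$$
\mathbb E\chi_i=O(\delta),\qquad\mathbb E\|\theta(t)-\theta\|_1=O(\delta n). \tag{6}
$$
We write $\mathbb E'$ for the expectation given $\mathcal G_b$ and all competences at all times. Under $\mathbb E'$, the tasks of the epoch are independent.

**Lemma 1.** Under $\mathbb E'$, each of $G(t)y(t)$, $y(t)^2$, $G(t)y_i(t)$ and $y_i(t)^2$ has mean $\gamma+O(\rho_t)+o(1)$.

**Proof.** The variable $G(t)S(t)$ is a sum of independent terms bounded by $C/\sqrt\ell$. Its mean is $\langle v,\theta(t)\rangle/n+o(1)$ and its variance is $\|v\|^2/n+o(1)$. Apply Lindeberg's replacement argument to $\tanh$ and $\tanh^2$, then shift the mean by $\rho_t$. Finally, $|y-y_i|\le C/\sqrt\ell$. $\square$

**Lemma 2.** The scores at the end of the epoch satisfy, for $i\ne j$,
$$
\begin{aligned}
\mathbb E'A_i&=\delta\gamma\theta_i+O(\delta\bar\rho+\delta\chi_i)+o(1),&\operatorname{Var}'A_i&=\delta\gamma+O(\delta\bar\rho)+o(1),\\
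\mathbb E'|A_i|^3&=O(\delta^{3/2})+o(1),&\operatorname{Cov}'(A_i,A_j)&=o(1).
\end{aligned}
$$

**Proof.** The summand $X_iy_i/\sqrt\ell$ has mean $\theta_i(t)\mathbb E'[Gy_i]/n$ and second moment $\mathbb E'[y_i^2]/n$. It is bounded by $\ell^{-1/2}$. Lemma 1 and Rosenthal's inequality give the first three claims.

For the last one, replace $y_i$ and $y_j$ by the soft label that omits both labellers. This gives $\mathbb E'[X_iX_jy_iy_j]=O(\alpha^2\ell^{-1/2})$. The covariance is then $O(n\alpha^2\ell^{-3/2}+1/n)=o(1)$. $\square$

**Lemma 3.** Let $\zeta=\max_{b\le K}\limsup_n\mathbb E\|v(b)-w(b)\|/\sqrt n$. For all $b\le K$,
$$
\mathbb E\Big|\frac{\|v\|^2}n-q_b^\delta\Big|+\mathbb E\Big|\frac{\langle v,\theta\rangle}n-q_b^\delta\Big|\le C(\delta+\zeta)+o(1).
$$
Throughout epoch $b$, the error probability of the vote is $\mathcal E(q_b^\delta)+O(\delta+\zeta)+o(1)$.

**Proof.** Let $d_b$ be the upper limit of the left-hand side with $w$ in place of $v$. Let $\Lambda_k^*=\delta g(q_k^\delta)$. In epoch $k$, (6) gives
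$$
\mathbb E|\gamma-g(q_k^\delta)|+\mathbb E\bar\rho\le C(d_k+\zeta+\delta)+o(1). \tag{7}
$$

By (2), $w_i(b)$ is the posterior mean of $\xi(b\delta)$ in the model (3), evaluated at the scores of labeller $i$. Its derivatives in the scores and in the $\Lambda_k$ are joint cumulants of bounded variables. Those of order at most three are thus bounded by $C$. In particular, replacing each $\Lambda_k$ by $\Lambda_k^*$ gives a weight $w_i^*$ with $|w_i^*-w_i(b)|\le C\sum_{k<b}|\Lambda_k-\Lambda_k^*|$.

Let $f$ be $(w_i^*)^2$ or $w_i^*\theta_i(bB)$, viewed as a function of the competences and scores of labeller $i$. Let $f_k$ be its expectation when the score of each epoch $j\ge k$ is replaced by $\Lambda_j^*\theta_i(jB)+\sqrt{\Lambda_j^*}Z_j$, the other arguments being fixed. Let $F_k$ be the average of $f_k$ over the labellers. Then $F_b$ is the average of $f$, and $F_0\to q_b^\delta$ by the law of large numbers.

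Consider $F_{k+1}$ under the expectation $\mathbb E'$ of epoch $k$. By Lemma 2 and Lindeberg's argument, any two scores can be replaced by independent Gaussian variables with the same means and variances, at a cost $o(1)$. Hence $\operatorname{Var}'F_{k+1}=o(1)$. The Gaussian expectation of $f_{k+1}$ is Lipschitz in the mean and in the variance. So Lemma 2 and (7) give
$$
\mathbb E|F_{k+1}-F_k|\le C\delta(d_k+\zeta+\delta)+o(1).
$$
Altogether, $d_b\le C\delta\sum_{k<b}(d_k+\zeta+\delta)$. Gronwall's inequality gives $d_b\le C(\zeta+\delta)$, and the first claim follows.

When $\|v\|^2/n\ge m^2/2$, the Berry–Esseen theorem shows that the conditional error of the vote is $\Phi\big(-\langle v,\theta(t)\rangle/(\sqrt n\|v\|)\big)+o(1)$. Since $q_b^\delta\ge m^2$, the second claim follows from the first, (6) and Markov's inequality. $\square$

**Lemma 4.** The gain $\Gamma=\mathbb E\sum_i\log\big(\beta_i^+(\theta_i)/\beta_i(\theta_i)\big)$ satisfies
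$$
\Gamma\ge\frac\delta2\,\mathbb E\big[\gamma\|\theta-w\|^2\big]-C\delta n\big(\mathbb E\bar\rho+\sqrt\delta\big)-o(n).
$$

**Proof.** Let $V_i$ be the variance of $\beta_i$. By Taylor's formula, the logarithm of the normalizing constant in (2) is
$$
w_iA_i+\tfrac12V_iA_i^2-\tfrac12(V_i+w_i^2)\Lambda+O(|A_i|^3+\delta|A_i|+\delta^2).
$$
Subtract this from $\theta_iA_i-\theta_i^2\Lambda/2$ and apply Lemma 2, with $\Lambda=\delta\gamma$. The terms in $V_i$ cancel. The conditional mean is $\frac12\delta\gamma(\theta_i-w_i)^2+O(\delta\bar\rho+\delta\chi_i+\delta^{3/2})+o(1)$. Now sum over $i$ and use (6). $\square$

#### Information in one epoch

Fix a competing algorithm with $s=o(n\ell)$ bits. Let
$$
\varepsilon=\frac{s+n\log n}{n\ell},
$$
so that $\varepsilon\to0$ and $\varepsilon\ge1/n$.

We construct the $\sigma$-fields $\mathcal G_b$ by induction. The first one is trivial for a cold start and generated by $\theta(0)$ for a warm start. Given $\mathcal G=\mathcal G_b$, we drive the filter with
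$$
v=\mathbb E[\theta\mid\mathcal G].
$$
Below, $X$ and $G$ denote all labels and all true answers of the epoch.

**Lemma 5.** There is a deterministic set of at most $\sqrt\varepsilon\,n$ variables among the $\theta_j$ and the $G(t)$, called *pins*, with the following property. If $\mathcal F$ is generated by $\mathcal G$, $X$ and the pins, then
$$
\mathbb E\sum_{i,j}\operatorname{Cov}(\theta_i,\theta_j\mid\mathcal F)^2+\mathbb E\sum_{i,t}\operatorname{Cov}(\theta_i,G(t)\mid\mathcal F)^2\le\frac{2c^4n}{\sqrt\varepsilon}.
$$

**Proof.** Start with no pins. By the Cauchy–Schwarz inequality, pinning a variable $V$ decreases $\mathbb E\sum_i\operatorname{Var}(\theta_i\mid\mathcal F)$ by at least $c^{-2}\,\mathbb E\sum_i\operatorname{Cov}(\theta_i,V\mid\mathcal F)^2$. There are at most $2n$ candidates. As long as the claim fails, one of them gives a decrease larger than $c^2/\sqrt\varepsilon$. The initial value is at most $c^2n$, so this happens at most $\sqrt\varepsilon\,n$ times. $\square$

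Let $\bar\theta=\mathbb E[\theta\mid\mathcal F]$ and $\bar G(t)=\mathbb E[G(t)\mid\mathcal F]$. The *record* $\mathcal R$ of the epoch consists of:

- the assignment $|X|$, which says who answered which task;
- the values of the pins;
- the state of the competitor at the end of the epoch;
- the scores, and the rounded values of $\bar\theta$, of the $\bar G(t)$ and of the $S(t)$.

The record is $\mathcal F$-measurable. Apart from the assignment, it takes $O(\varepsilon n\ell)$ bits. We let $\mathcal G_{b+1}$ be generated by $\mathcal G_b$ and $\mathcal R$.

Let $J=J_b=\mathbb E\|\bar\theta-v\|^2/n$, so that $\mathbb E\|\bar\theta\|^2=\mathbb E\|v\|^2+nJ$. The record contains $\bar\theta$ up to rounding, so $\mathbb E\|\mathbb E[\theta\mid\mathcal G_{b+1}]\|^2\ge\mathbb E\|\bar\theta\|^2-o(n)$. With (6), this gives
$$
J_b\le\frac{\mathbb E\|v(b+1)\|^2-\mathbb E\|v(b)\|^2}{n}+C\delta+o(1),\qquad\text{hence}\qquad\sum_{b<K}J_b\le C+o(1). \tag{8}
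$$

**Lemma 6.** Let $t$ be a task of the epoch. Then $\mathbb E\rho_t\le C(\sqrt J+\delta)+o(1)$. Moreover, let $\mathcal G\subset\mathcal H\subset\mathcal F$ be such that $(G(t),X(t))$ is independent of $\mathcal H$ given $\theta(t)$. Then
$$
\mathbb E\big(\mathbb E[G(t)\mid\mathcal H,X(t)]-y(t)\big)^2\le C(J+\sqrt\delta)+o(1).
$$

**Proof.** The matrix $\mathbb E[(\theta-v)(\theta-v)^T\mid\mathcal F]$ equals $\operatorname{Cov}(\theta\mid\mathcal F)+(\bar\theta-v)(\bar\theta-v)^T$. By Lemma 5, its expected Frobenius norm is at most $nJ+o(n)$. Hence $\mathbb E\langle v,\theta-v\rangle^2\le Cn^2(J+o(1))$, and the first claim follows from (6).

Let $\Sigma=\mathbb E[(\theta(t)-v)(\theta(t)-v)^T\mid\mathcal H]$. Jensen's inequality and (6) give
$$
\mathbb E\|\Sigma\|_F\le n\big(J+C\sqrt\delta+o(1)\big).
$$

Let $P_x$ be the law of $(G(t),X(t))$ when the competences are $x$. Given $\mathcal H$, the actual law is the mixture $\bar P$ of the $P_x$ over the posterior of $\theta(t)$. Let $x,x'$ be independent draws from this posterior. A direct computation gives
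$$
1+\chi^2(\bar P\,\|\,P_v)=\mathbb E_{x,x'}\prod_{i=1}^n(1+z_i),\qquad z_i=\frac{(x_i-v_i)(x_i'-v_i)}{n(1-v_i^2/\ell)} .
$$
The sum $\sum_iz_i$ is bounded by $C$, and its second moment is at most $C\|\Sigma\|_F^2/n^2$. Using $1+z\le e^z$, we get $\chi^2(\bar P\,\|\,P_v)\le C\|\Sigma\|_F/n$.

This also bounds the relative entropy of $\bar P$ with respect to $P_v$. By the chain rule, it bounds the expected relative entropy between the two conditional laws of $G(t)$ given $X(t)$. Under $P_v$, the conditional mean of $G(t)$ is $y(t)$. Pinsker's inequality concludes the proof. $\square$

Let $\boldsymbol\theta=(\theta(t))_{bB\le t\le(b+1)B}$ be the path of the competences during the epoch. The next lemma is the only place where the memory bound is used.

**Lemma 7.** We have
$$
I(\boldsymbol\theta;\mathcal R\mid\mathcal G)\le\frac\delta2\,\mathbb E\big[\gamma\|\theta-v\|^2\big]+C\delta n\big(\sqrt J+\delta^{1/4}\big)+o(n).
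$$

**Proof.** Let $U=(\boldsymbol\theta,G)$. Given $\mathcal G$, the pair $(\mathcal R,X)$ carries the same information as $X$ and the pins. The pins have entropy $o(n)$. By the chain rule,
$$
I(\boldsymbol\theta;\mathcal R\mid\mathcal G)\le I(U;X\mid\mathcal G)-I(G;\mathcal R\mid\boldsymbol\theta,\mathcal G)-I(U;X\mid\mathcal R,\mathcal G)+o(n). \tag{9}
$$

*Step 1: the first two terms.* We bound the first term using the reference law $\prod_tP_v(X(t))$. By Bayes' rule, $P_v(X(t))=P_v(X(t)\mid G(t))/(1+G(t)y(t))$. Moreover, the relative entropy of $P_{\theta(t)}$ with respect to $P_v$ is $\|\theta(t)-v\|^2/(2n)+o(1)$. With (6), we obtain
$$
I(U;X\mid\mathcal G)\le\frac\delta2\,\mathbb E\|\theta-v\|^2+\sum_t\mathbb E\log(1+G(t)y(t))+C\delta^2n+o(n).
$$
Given $(\boldsymbol\theta,\mathcal G)$, the vector $G$ is uniform. The record contains each $S(t)$ up to rounding, and $\log(1\pm\tanh S)$ is Lipschitz in $S$. Bounding conditional entropy by cross-entropy gives
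$$
I(G;\mathcal R\mid\boldsymbol\theta,\mathcal G)\ge\sum_t\mathbb E\log(1+G(t)y(t))-o(n).
$$
In view of (9), it remains to show that enough information is left out of the record, namely
$$
I(U;X\mid\mathcal R,\mathcal G)\ge\frac\delta2\,\mathbb E\big[(1-\gamma)\|\theta-v\|^2\big]-C\delta n\big(\sqrt J+\delta^{1/4}\big)-o(n). \tag{10}
$$

*Step 2: a variational bound.* Reveal the labels one by one, in a fixed order. Let $\nu_{it}$ be the mean of $X_i(t)$ given $\mathcal G$, $\mathcal R$ and the earlier labels. It is zero when there is no answer. Let $\tilde G(t)$ be the rounded value of $\bar G(t)$, and let
$$
h_{it}=|X_i(t)|\,(\theta_i-v_i)\,(G(t)-\tilde G(t))/\sqrt\ell .
$$
This is a function of $(U,\mathcal R,\mathcal G)$.

Consider two laws on $\{-1,1\}$ with means $\nu'$ and $\nu$. By the Donsker–Varadhan formula and Hoeffding's lemma, the relative entropy of the first with respect to the second is at least $h(\nu'-\nu)-h^2/2$, for every real $h$. The chain rule then gives
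$$
I(U;X\mid\mathcal R,\mathcal G)\ge\mathbb E\sum_{i,t}\Big(h_{it}X_i(t)-\tfrac12h_{it}^2\Big)-\mathbb E\sum_{i,t}h_{it}\nu_{it}. \tag{11}
$$

*Step 3: the last sum is negligible.* A sign with mean $\nu$ has entropy between $\log2-\nu^2$ and $\log2-\nu^2/2$. The expected number of labels is $B\ell$. Hence
$$
H(X\mid\mathcal R,\mathcal G)\le B\ell\log2-\tfrac12\,\mathbb E\sum_{i,t}\nu_{it}^2 .
$$
On the other hand, since the record is short,
$$
H(X\mid\mathcal R,\mathcal G)\ge H\big(X\,\big|\,|X|,U,\mathcal G\big)-C\varepsilon n\ell\ge B\ell\Big(\log2-\frac{c^2}\ell\Big)-C\varepsilon n\ell .
$$
Therefore $\mathbb E\sum\nu_{it}^2\le C\varepsilon n\ell$.

Each $\nu_{it}$ is $\mathcal F$-measurable, and
$$
\big|\mathbb E[h_{it}\mid\mathcal F]\big|\le\big(|\operatorname{Cov}(\theta_i,G(t)\mid\mathcal F)|+Cn^{-2}\big)/\sqrt\ell .
$$
By Lemma 5 and the Cauchy–Schwarz inequality,
$$
\Big|\mathbb E\sum_{i,t}h_{it}\nu_{it}\Big|\le C\sqrt{\varepsilon n\ell}\,\sqrt{\frac n{\ell\sqrt\varepsilon}}=C\varepsilon^{1/4}n=o(n).
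$$

*Step 4: the main sum.* Fix a task $t$ and drop it from the notation for $G,X,y$. Its contribution to the first sum in (11) is
$$
\mathbb E\Big[(G-\tilde G)\,T_1-\tfrac12(G-\tilde G)^2\,T_2\Big],\qquad T_1=\frac{\langle\theta-v,X\rangle}{\sqrt\ell},\quad T_2=\frac1\ell\sum_i|X_i|(\theta_i-v_i)^2 .
$$
Both $T_1$ and $T_2$ have second moments bounded by $C$.

We replace $\tilde G$ by $y$. For each of the $o(n)$ pinned tasks, this costs $O(1)$. For any other task, apply Lemma 6 with $\mathcal H$ generated by $\mathcal G$, the pins and the labels of the other tasks. Then $\mathcal H$ and $X(t)$ generate $\mathcal F$, so the cost is at most $C(\sqrt J+\delta^{1/4})+o(1)$.

Next, expand $y=y_i+X_iv_i(1-y_i^2)/\sqrt\ell+O(|X_i|/\ell)$. Under $\mathbb E'$, the label $X_i$ is independent of $y_i$ given $G$. Lemma 1 yields
$$
\begin{aligned}
\mathbb E'[X_i(G-y)]&=\frac\alpha{\sqrt\ell}\Big((1-\gamma)(\theta_i(t)-v_i)+O(\rho_t)+o(1)\Big),\\
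\mathbb E'\big[|X_i|(G-y)^2\big]&=\alpha\big(1-\gamma+O(\rho_t)+o(1)\big).
\end{aligned}
$$
After the replacement, the contribution of the task is therefore
$$
\frac1{2n}\,\mathbb E\big[(1-\gamma)\|\theta-v\|^2\big]+O(\mathbb E\rho_t+\delta)+o(1).
$$
We bound $\mathbb E\rho_t$ by Lemma 6 and sum over the $\delta n$ tasks. This proves (10). $\square$

### A.3 Proof

Part (a) follows from Lemma 3 with $v=w$, for which $\zeta=0$, and from Proposition 1.

For part (b), let $D_b$ be the expected relative entropy of the law of $\theta(bB)$ given $\mathcal G_b$ with respect to the product of the beliefs at the start of epoch $b$. Then $D_0=0$.

Consider the law of the path $\boldsymbol\theta$ given $\mathcal G_{b+1}$. Compare it with the law of $n$ independent chains started from $\beta_1^+,\ldots,\beta_n^+$. By the Markov property, the expected relative entropy is exactly $D_b+I(\boldsymbol\theta;\mathcal R\mid\mathcal G_b)-\Gamma$. Keeping only the endpoint of the path, we get
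$$
D_{b+1}\le D_b+I(\boldsymbol\theta;\mathcal R\mid\mathcal G_b)-\Gamma .
$$
Since $\gamma$ and $w$ are $\mathcal G_b$-measurable and $v$ is the posterior mean,
$$
\mathbb E\big[\gamma\|\theta-v\|^2\big]\le\mathbb E\big[\gamma\|\theta-w\|^2\big].
$$
Lemmas 4, 6 and 7 thus give $D_{b+1}\le D_b+C\delta n(\sqrt{J_b}+\delta^{1/4})+o(n)$.

By (8) and the Cauchy–Schwarz inequality, $\delta\sum_{b<K}\sqrt{J_b}\le C\sqrt\delta+o(1)$. Hence
$$
D_b\le C\delta^{1/4}n+o(n)\qquad\text{for all }b\le K.
$$
Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, $\mathbb E\|v(b)-w(b)\|^2\le2c^2D_b$. So Lemma 3 applies with $\zeta\le C\delta^{1/8}$. Together with (8) and $|q^\delta_{b+1}-q_b^\delta|\le C\delta$, it also shows that $J_b\le C\delta^{1/8}+o(1)$ for every $b<K$.

Now let $t\le\tau n$ be a task of epoch $b$. Let $\mathcal H$ be generated by $\mathcal G_b$ and the labels of the earlier tasks of the epoch, and let $z=\mathbb E[G(t)\mid\mathcal H,X(t)]$. The output of the competitor is a function of $\mathcal H$ and $X(t)$, so its error is at least $\frac12(1-\mathbb E|z|)$. The error of the vote is $\frac12(1-\mathbb E[z\operatorname{sign}y(t)])$. Since $|z|-z\operatorname{sign}y\le2|z-y|$, Lemmas 3 and 6 give
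$$
e(t)\ge\mathcal E(q_b^\delta)-C\delta^{1/16}-o(1).
$$
The competitor does not depend on $\delta$. Letting $n\to\infty$ and then $\delta\to0$, we conclude by Proposition 1. $\square$

## Appendix B. Proof of Theorem 2

Write $q^{\rm cold}$ and $q^{\rm warm}$ for the two solutions of (4). By Proposition 2, we can choose $\tau$ such that $\mathcal E(q^{\rm warm}(\tau))\ge\mathcal E(q_+)-\eta$ and $\mathcal E(q^{\rm cold}(u))\le\mathcal E(q_-)+\eta/2$ for all $u\ge\tau$.

For (a), take any sequence $t\ge\tau n$ and let $t_0=t-\lfloor\tau n\rfloor$. Given $\theta(t_0)$, the history before $t_0$ is independent of everything that follows. From time $t_0$ on, the algorithm is therefore a randomized algorithm with $s$ bits and a warm start. For each value of $\theta(t_0)$, fix the history that minimizes its error at task $t$. The crowd is stationary, so Theorem 1(b) applies to the resulting deterministic algorithm. It gives $\liminf e(t)\ge\mathcal E(q^{\rm warm}(\tau))$.

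For (b), stationarity shows that each restart is a cold start. At any time $t\ge\tau n$, the older copy has seen between $\tau n$ and $2\tau n$ tasks. Apply Theorem 1(a) with horizon $2\tau$ and accuracy $\eta/2$. $\square$

## Appendix C. Proof of Theorem 3

### C.1 Limited memory

Write the posterior mean of $\xi(u)$ as $m+aV(u)$. For constant $\gamma$, Wonham's equation [23] reads
$$
dV=-2\sigma V\,du+a\sqrt\gamma\,(1-V^2)\,d\bar W,
$$
where $\bar W$ is a Brownian motion. The stationary density of $V$ on $(-1,1)$ is proportional to
$$
(1-x^2)^{-2}\exp\Big(-\frac{2\sigma}{a^2\gamma(1-x^2)}\Big).
$$
Let $k(\gamma)=\mathbb E(1-V^2)^2<1$ under this law. These densities have a monotone likelihood ratio in $1/(1-x^2)$, so $k$ is non-increasing.

Itô's formula and stationarity give $4\sigma\mathbb EV^2=a^2\gamma k(\gamma)$. In particular $k(\gamma)\to1$ as $\gamma\to0$, and $\Xi(\gamma)=m^2+\kappa\gamma k(\gamma)$. Equation (5) becomes
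$$
1=\frac{m^2}q+\kappa\,\frac{g(q)}q\,k(g(q)).
$$
The right-hand side is strictly decreasing in $q$, so the solution $q_*$ is unique.

The second term does not depend on $m$. It is less than $\kappa$ and tends to $\kappa$ as $q\to0$. If $\kappa>1$, then $q_*$ is bounded away from $0$ uniformly in $m$. If $\kappa\le1$, then $q_*\to0$ as $m\to0$. If $\kappa<1$, then $q_*\le m^2/(1-\kappa)$. With Theorem 2, this proves (a).

### C.2 Stored labels

By stationarity, it is enough to classify task $Tn$ after storing tasks $0,\ldots,Tn-1$. We revise the soft labels and the weights repeatedly. Each round leaves out part of the data to preserve independence.

Let $\varphi\in(0,1]$. Consider a set $\mathcal I$ of labellers with $|\mathcal I|/n\to\varphi$, and a set $\mathcal T$ of stored tasks with asymptotic density $\varphi$ in every subinterval of the window. A continuous function $r:[0,T]\to[m^2,\mu]$ is *attainable at level $\varphi$* if, for all such sets, one can compute weights $w_i(t)\in[-c,c]$ from the labels in $\mathcal I\times\mathcal T$, for all $i\in\mathcal I$ and $t\le Tn$, such that
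$$
\frac1n\sum_{i\in\mathcal I}w_i(t)\theta_i(t)\to\varphi r(u)\qquad\text{and}\qquad\frac1n\sum_{i\in\mathcal I}w_i(t)^2\to\varphi r(u)
$$
in probability whenever $t/n\to u$. The constant $m^2$ is attainable at every level, with $w_i=m$.

**Lemma 8.** Let $N\ge2$ be an integer and $\varphi'=\varphi(1-1/N)$. Assume that $r$ is attainable at level $\varphi'$, and let $\gamma=\varphi\,g(\varphi'r)$. Then some function $\tilde r$ is attainable at level $\varphi$, with
$$
\tilde r(u)\ge\frac{a^4j(u)}{1+a^2\int_0^T\gamma},\qquad j(u)=\int_0^Te^{-4\sigma|u-u'|}\gamma(u')\,du' .
$$

**Proof.** Split $\mathcal I$ into $N$ nearly equal parts $\mathcal I_e$, and split $\mathcal T$ cyclically into $N$ parts $\mathcal T_f$. For $t\in\mathcal T_f$, let $y^e(t)$ be the soft label given by the labellers of $\mathcal I\setminus\mathcal I_e$. Their weights are computed from the labels in $(\mathcal I\setminus\mathcal I_e)\times(\mathcal T\setminus\mathcal T_f)$.

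Given these weights and the competences, the tasks of $\mathcal T_f$ are independent. Apply Lemma 1 and Chebyshev's inequality to each of the $N$ parts. This shows that
$$
\frac1n\sum_{t\in\mathcal T,\,t\le un}G(t)y^e(t)\qquad\text{and}\qquad\frac1n\sum_{t\in\mathcal T,\,t\le un}y^e(t)^2
$$
both tend to $\int_0^u\gamma$ in probability. The convergence is uniform in $u$, because the summands are bounded.

For $i\in\mathcal I_e$, let
$$
L_i(t)=\frac1{\sqrt\ell}\sum_{t'\in\mathcal T}e^{-2\sigma|t-t'|/n}X_i(t')\,y^e(t').
$$
Condition on the true answers and on all labellers outside $\mathcal I_e$. The pairs $(\theta_i(t),L_i(t))$, $i\in\mathcal I_e$, are then i.i.d. Given also the path of $\theta_i$, the variable $L_i(t)$ is a sum of independent terms bounded by $\ell^{-1/2}$. By the central limit theorem, when $t/n\to u$, the conditional law of each pair converges in probability to that of $(\xi(u),L_u)$, where
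$$
L_u=\int_0^Te^{-2\sigma|u-u'|}\Big(\gamma(u')\xi(u')\,du'+\sqrt{\gamma(u')}\,dW(u')\Big).
$$

The function $\phi_u(x)=\mathbb E[\xi(u)\mid L_u=x]$ is bounded and continuous in $(u,x)$. Take $w_i(t)=\phi_{t/n}(L_i(t))$. By the law of large numbers, $\tilde r(u)=\mathbb E\,\phi_u(L_u)^2$ is attainable at level $\varphi$.

Since $\operatorname{Cov}(\xi(u),\xi(u'))=a^2e^{-2\sigma|u-u'|}$, we have $\operatorname{Cov}(\xi(u),L_u)=a^2j(u)$. By the Cauchy–Schwarz inequality, $\operatorname{Var}L_u\le j(u)(1+a^2\int_0^T\gamma)$. Comparing $\phi_u$ with the best linear estimator gives the bound. $\square$

Now assume $\kappa>\frac12$, and consider the positive kernel $a^4e^{-4\sigma|u-u'|}$ on $[0,T]$. The Rayleigh quotient of a constant function tends to $2\kappa$ as $T\to\infty$. So we can fix an integer $T$ for which the top eigenvalue $\lambda$ exceeds $1$. The corresponding eigenfunction $\psi$ is continuous and positive, and we normalize it by $\max\psi=1$.

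Choose $\epsilon>0$ such that
$$
\lambda'=\frac{\lambda(1-\epsilon)^3}{1+a^2\epsilon}>1 .
$$
Then choose $x_*>0$ such that $g(x)\ge(1-\epsilon)x$ on $[0,x_*]$ and $x_*\le a^4e^{-4\sigma T}\epsilon/(1+a^2\epsilon)$. None of these choices depends on $m$.

In Lemma 8, suppose that $\varphi'\ge1-\epsilon$ and $r\ge x\psi$ for some $x\le x_*$. There are two cases.

- If $\int\gamma\le\epsilon$, we use $\gamma\ge(1-\epsilon)^3x\psi$ and obtain $\tilde r\ge\lambda'x\psi$.
- If $\int\gamma>\epsilon$, we use $j\ge e^{-4\sigma T}\int\gamma$ and obtain $\tilde r\ge x_*$.

In both cases, $\tilde r\ge\min(\lambda'x,x_*)\,\psi$.

Take an integer $d$ with $(\lambda')^dm^2\ge x_*$, and then $N$ with $(1-1/N)^d\ge1-\epsilon$. Start from $r=m^2$ at level $(1-1/N)^d$ and apply the lemma $d$ times. We obtain a function $r\ge x_*\psi$ that is attainable at level $1$. The vote with the corresponding weights classifies task $Tn$ with limiting error $\mathcal E(r(T))\le\mathcal E(x_*\psi(T))<\frac12$. This proves (b).

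### C.3 Unlimited memory

We use the following theorem of Abbe and Boix-Adserà [1]. Put independent uniform signs $x_u$ on the vertices of a finite graph. Let each edge $e$ report the product of its two signs, multiplied by an independent sign of mean $b_e$. Then $\mathbb E\big[\mathbb E[x_ux_{u'}\mid\text{reports}]^2\big]$ is at most the probability that $u$ and $u'$ are connected when each edge is open independently with probability $b_e^2$. Parallel edges are allowed, since an edge can be subdivided using a noiseless one.

Write $\theta_i(t)=m+a\,x_{it}$ with $x_{it}=\pm1$. We can generate each answer in one of two ways:

- with probability $m$, as a sign of mean $G(t)/\sqrt\ell$;
- with probability $1-m$, as a sign of mean $a\,x_{it}G(t)/((1-m)\sqrt\ell)$.

Revealing which way was used can only help the algorithm.

Take one vertex for each task up to the current one, one for each pair $(i,t)$, and a root $o$. An answer of the first kind is an edge between task $t$ and $o$. An answer of the second kind is an edge between task $t$ and $(i,t)$. Finally, join $(i,t)$ to $(i,t+1)$ by a *time edge* with $b_e=e^{-2\sigma/n}$.

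Our model is obtained by conditioning on $x_o=1$ and on all time edges reporting $+1$. The time edges form a forest, so any values of their reports can be turned into $+1$ by flipping some of the signs $x_{it}$. Flipping all signs changes no report. The conditioning therefore does not affect the mean squared correlation between a task and the root. Hence $\mathbb E\big[\mathbb E[G(t)\mid X(0),\ldots,X(t)]^2\big]$ is at most the probability that task $t$ is connected to $o$.

Now average over the assignment and the kinds of answers. A pair $(i,t)$ yields an open edge of the first kind with probability $m/n$. It yields an open edge of the second kind with probability $a^2/((1-m)n)$, and never both. A simple path from a task to $o$ consists of moves from task to task, each along the time edges of one labeller, followed by an edge of the first kind. The probabilities of all possible moves from a given task sum to at most
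$$
n\Big(\frac{a^2}{(1-m)n}\Big)^2\cdot2\sum_{k\ge1}e^{-4\sigma k/n}\le\frac{2\kappa}{(1-m)^2}<1 .
$$
By the union bound over simple paths, the connection probability is at most $m/(1-2\kappa(1-m)^{-2})$. Finally,
$$
e(t)\ge\tfrac12\Big(1-\mathbb E\big|\mathbb E[G(t)\mid X(0),\ldots,X(t)]\big|\Big),
$$
and (c) follows from the Cauchy–Schwarz inequality. $\square$
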